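# Recursive Feasibility in Linear Stochastic MPC: The Maximal Feasible Region Is Undecidable and EXPTIME-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive feasibility in Stochastic Model Predictive Control can be guaranteed by constraint tightening or, on a larger region, by a first-step constraint. We determine the computational price of this enlargement for linear systems with additive disturbances in a polytope and polytopic mixed state-input constraints. Membership in the maximal feasible region is undecidable for one fixed system with three states, three inputs and a scalar disturbance.

Suppose that a stabilizing linear feedback leaves a fraction $\mu$ of the constraint set unused in steady state. Then any fraction below one of the maximal region can be certified in exponential time. Constraint tightening, given a sufficient horizon, certifies the fraction $\mu$ by linear programming. With the dimension part of the input and $\mu$ fixed, no polynomial-time method guarantees a larger constant fraction unless P = NP. If $\mu$ may be exponentially small, guaranteeing $\mu^{1-\eta}$ is EXPTIME-hard for every fixed $\eta\in(0,1)$. In that case, even unlimited offline computation cannot always produce a controller of polynomial size, unless EXPTIME ⊆ P/poly.

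## I. Introduction

A predictive controller is well defined only while its optimization problem has a solution. Under chance constraints this is a delicate requirement, because a disturbance that was too unlikely to affect today's plan can make tomorrow's problem infeasible. For bounded disturbances and constraints conditioned on the measured state, two remedies are established.

The first remedy is constraint tightening. A fixed linear feedback absorbs future disturbances, and the nominal plan leaves room for its worst-case response [2], [3]. This is computationally cheap, but it reduces the feasible region.

The second remedy is a first-step constraint, which confines the successor state to a robust control invariant set. The maximal such set gives the least restrictive scheme [4]. Lorenzen, Dabbene, Tempo and Allgöwer [1] combine the two ideas, aiming at a scheme that is nonconservative, recursively feasible and tractable, with most of the work done offline. In their example, the feasible region is 1.7 times as large as with recursively feasible tubes. They point out that computing the required sets is an old problem [1, Remark 1].

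The standard set recursion goes back to [5], see also [6]. It terminates for special classes of systems [7], and convergent inner and outer approximations are available [8]. As for lower bounds, Villanueva and Houska [9] recently showed that verifying control invariance of a polytope is coNP-complete and that computing maximal control invariant sets is coNP-hard. NP-hardness and inapproximability are also known for two-stage robust optimization [10], [11].

Related undecidability results rely on saturation [12], a prescribed nonlinear MPC law [13], switching system matrices [14], or nonconvex input sets [15]. To our knowledge, decidability has remained open for invariance with linear time-invariant dynamics, additive disturbances and convex polytopic constraints.

The main contribution of this paper is to show that the three aims of [1] cannot be met together in general, and to locate the boundary. We measure a feasible region by the factor by which the maximal region must be scaled to fit inside it. Let $\mu$ be the steady-state margin of the linear feedback. Under Assumptions 1 and 2 below, we obtain the following picture.

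| Guaranteed fraction | Computational status |
|---|---|
| $\mu$ | polynomial in the data and the horizon, by constraint tightening (Proposition 1) |
| a constant above a fixed $\mu$ | not polynomial unless P = NP (Theorem 1) |
| $\mu^{1-\eta}$, with $\mu$ given in binary | EXPTIME-hard (Theorem 2) |
| any fraction below one | exponential time suffices (Proposition 2) |
| one | undecidable with three states (Theorem 3) |

The two propositions use standard arguments, and the three theorems are the new results. In Theorems 1 and 2 the dimension is part of the input. The proofs start from the hardness of label cover [16], [17], space-bounded interactive proofs [18], and counter machines [19]. Carrying a promised value in the state is a device from stochastic target problems [20]. Penalizing incorrect guesses in a machine simulation is familiar from weighted timed games [21].

Section II states the problem. Section III gives the upper bounds. Section IV proves the lower bounds and transfers them to the scheme of [1]. Section V concludes.

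*Notation.* The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$, and $a_+=\max\{a,0\}$. Vector inequalities hold entrywise. Polytopes are bounded, and input polytopes are given by rational inequalities. Running times refer to the binary length of the data. P/poly is the class of languages decided by Boolean circuits of polynomial size.

## II. Problem Setup

We first describe the maximal feasible region and then define what it means to certify a part of it.

### A. System Dynamics and Constraints

Consider
$$x_{k+1}=Ax_k+Bu_k+B_ww_k \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and rational matrices.

**Assumption 1 (Bounded Disturbance).** The $w_k$ are independent and identically distributed with zero mean. Their support is a polytope $\mathbb W$ with the origin in its interior.

The constraints in [1] are
$$\mathbb P\{[H]_jx_{k+1}\le[h]_j\mid x_k\}\ge1-\varepsilon_j,\qquad Gu_k\le g. \tag{2}$$
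Subtracting disturbance quantiles from $h$ turns (2) into linear inequalities in $(x_k,u_k)$. We work with the general form
$$(x_k,u_k)\in\mathbb Y,\qquad k\ge0, \tag{3}$$
where $\mathbb Y$ is a polytope, and return to (2) in Section IV-D. A causal controller is *admissible* from $x_0$ if it satisfies (3) for every disturbance sequence in $\mathbb W$.

A set $\mathbb S$ is robust control invariant (RCI) if each $x\in\mathbb S$ has an input $u$ with $(x,u)\in\mathbb Y$ and $Ax+Bu\in\mathbb S\ominus B_w\mathbb W$. Let $C^0=\mathbb R^n$ and
$$C^{i+1}=\{x\mid\exists u:\ (x,u)\in\mathbb Y,\ Ax+Bu\in C^i\ominus B_w\mathbb W\}. \tag{4}$$
Since $\mathbb Y$ is compact and convex, $C^\infty=\bigcap_iC^i$ is compact and convex and is the maximal RCI set [5]. We call $(x,u)\in\mathbb Y$ a *safe pair* if it satisfies the first-step constraint $Ax+Bu\in C^\infty\ominus B_w\mathbb W$.

**Lemma 1 (Maximal Feasible Region).** The following are equivalent.

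1. $x_0\in C^\infty$.
2. Some causal controller satisfies (3) almost surely.
3. Some causal controller satisfies (3) for every sequence of vertices of $\mathbb W$.

*Proof.* Always choosing the safe input of least norm shows that 1 implies 2 and 3.

Assume 2, and suppose that $x_k\in C^i$ almost surely for all $k$. As $C^i$ is closed and $\mathbb W$ is the support, $Ax_k+Bu_k\in C^i\ominus B_w\mathbb W$ almost surely. Hence $x_k\in C^{i+1}$ almost surely, and 1 follows by induction.

The states satisfying 3 form a convex set, because controllers can be averaged as functions of past disturbances. Each such state has an input that keeps the successor in this set for every vertex of $\mathbb W$, and hence for all of $\mathbb W$. The set is therefore RCI. ∎

### B. Feasibility Tests

For a gain $K$, let $A_{cl}=A+BK$ and $\mathbb E_l=\bigoplus_{i<l}A_{cl}^iB_w\mathbb W$. Let $\mathbb X_\infty$ be the closure of $\bigcup_l\mathbb E_l$.

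**Assumption 2 (Margin and Horizon).** The origin is interior to $\mathbb Y$. The data include a rational $K$ with $A_{cl}$ Schur, a rational $\mu\in(0,1)$ and an integer $T$, such that:

1. $(e,Ke)\in(1-\mu)\mathbb Y$ for all $e\in\mathbb X_\infty$.
2. Every safe pair starts a disturbance-free trajectory $(z_l,v_l)\in\mathbb Y$, $0\le l<T$, with $z_T=0$.

Part 1 quantifies the strict steady-state feasibility assumed in [1]. Part 2 ensures that a short horizon is not what limits the region.

**Definition 1 (Feasibility Test).** A *test* is a deterministic algorithm that receives the data and a rational state, and accepts or rejects. It is *sound* if it accepts only states in $C^\infty$. It *attains the fraction* $\vartheta$ if it accepts every rational state in $\vartheta C^\infty$.

The feasible region of a recursively feasible scheme that enforces (3) is RCI. Its offline design, followed by one online feasibility check, is therefore a sound test. Lower bounds for tests thus apply to every such scheme, whatever its policy parametrization.

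## III. Constraint Tightening and First-Step Constraint

This section records what the two remedies can guarantee.

### A. Constraint Tightening

Let $\mathbb T$ be the set of initial states of disturbance-free trajectories with $z_T=0$ and
$$(z_l+e,\ v_l+Ke)\in\mathbb Y\qquad\text{for all }e\in\mathbb E_l,\ l<T.$$
This is the tightening of [2], [3], with the terminal set reduced to the origin.

**Proposition 1 (Guaranteed Fraction).** Under Assumptions 1 and 2, $\mu C^\infty\subseteq\mathbb T\subseteq C^\infty$. Membership in $\mathbb T$ is decidable in time polynomial in the data length and $T$.

*Proof.* Extend a plan by zero after time $T$. The controller $u_l=v_l+K(x_l-z_l)$ is then admissible, so $\mathbb T\subseteq C^\infty$.

For $x\in C^\infty$, multiply the trajectory of Assumption 2 by $\mu$. Adding $(e,Ke)$ gives a point of $\mu\mathbb Y\oplus(1-\mu)\mathbb Y=\mathbb Y$. Hence $\mu x\in\mathbb T$.

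Each tightening is a sum of values of linear programs over $\mathbb W$, and membership is one further linear program. ∎

### B. Approximation of the First-Step Constraint

The following gridding argument is in the spirit of [8].

**Proposition 2 (Exponential-Time Approximation).** Let Assumptions 1 and 2 hold, where part 2 of Assumption 2 is not needed. Given a rational $\vartheta\in(0,1)$, an RCI polytope containing $\vartheta C^\infty$ can be computed in time exponential in a polynomial of the input length.

*Proof.* Let $\mathbb B$ be the unit ball of the maximum norm. The solution of $P=A_{cl}^\top PA_{cl}+I$ has polynomial bit length. A sufficiently small sublevel set $E$ of $x^\top Px$ therefore satisfies
$$A_{cl}E\oplus r\mathbb B\subseteq E,\qquad (e,Ke)\in\mathbb Y\ \text{ for }e\in E,$$
with a computable rational $r>0$ of polynomial bit length.

Take a grid of spacing $\rho=(1-\vartheta)\mu r$ in a box containing $C^1$. Repeatedly delete any grid point $x$ that has no input $u$ with $(x,u)\in\mathbb Y$ whose successors, for all vertices of $\mathbb W$, lie in the convex hull of the remaining points. This requires exponentially many linear programs of exponential size. The final convex hull is RCI.

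Consider
$$\mathbb S=\vartheta C^\infty\oplus(1-\vartheta)(\mathbb X_\infty\oplus\mu E).$$
At a point of $\mathbb S$, combine a safe input for the first summand with the feedback $K$ for the second. The resulting pair lies in $\mathbb Y$, and every successor satisfies $x^++\rho\mathbb B\subseteq\mathbb S$. So $x^+$ is a convex combination of grid points in $\mathbb S$. By induction, no grid point in $\mathbb S$ is ever deleted. Since $\vartheta C^\infty\oplus\rho\mathbb B\subseteq\mathbb S$, the claim follows. ∎

## IV. Limits of Recursively Feasible Schemes

We show that the fraction in Proposition 1 is optimal unless P = NP, that the problem solved in Proposition 2 is EXPTIME-hard, and that $\vartheta=1$ is impossible.

The first two proofs use the *delay plant*
$$x_k=(\zeta'_k,\zeta_k,u_{k-1},w_{k-1},w_{k-2}),\qquad\zeta'_{k+1}=0,\quad\zeta_{k+1}=\zeta'_k, \tag{5}$$
with $K=0$. Its constraints always include $\|u\|_\infty\le1$ and $\|x\|_\infty\le1/(1-\mu)$, and $\mathbb W$ lies in the unit ball of the maximum norm.

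Let $\hat x$ have $\zeta'=1$ and all other entries zero. The initial state $s\hat x$ produces a single pulse $\zeta_1=s$. Along a disturbance-free trajectory, the pulse and disturbance entries vanish after two steps.

### A. Optimality of Constraint Tightening

**Theorem 1 (Sharp Threshold).** Fix rationals $0<\mu<\vartheta\le1$. Unless P = NP, no sound polynomial-time test attains the fraction $\vartheta$ on all instances satisfying Assumptions 1 and 2 with margin $\mu$ and $T=3$.

*Proof.* A label cover instance consists of a left-regular bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e$. A labeling satisfies $e=(v,v')$ if $\pi_e$ maps the label of $v$ to that of $v'$. Let val be the largest fraction of satisfied edges. For every fixed $s_0>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le s_0$ [16], [17]. Choose a rational $s_0$ with $\vartheta(1-s_0)>\mu$.

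Let $\mathcal P$ be the polytope of nonnegative vectors $(p_{v,a},p_{v',a'})$ with
$$\sum_{a'}p_{v',a'}\le1,\qquad p_{v,a}\le p_{v',\pi_e(a)}\quad\text{for all }e=(v,v'),\ a\in\Sigma.$$
Let $\Phi(p)$ be the average of $\max_ap_{v,a}$ over the left vertices $v$.

If $\mathrm{val}=1$, the indicator vector of a satisfying labeling has $\Phi=1$. Conversely, given $p\in\mathcal P$, label each $v$ by a maximizing $a$, and give each $v'$ the label $a'$ with probability at least $p_{v',a'}$. The expected fraction of satisfied edges is at least $\Phi(p)$. Hence $\Phi(p)\le\mathrm{val}$.

Put $\gamma=1/(3|\Sigma|)$. The point $p^\circ$ with left entries $\gamma$ and right entries $2\gamma$ is interior to $\mathcal P$. Set $\mathbb W=(\mathcal P-p^\circ)/(1-\gamma)$. Then $\max_{\mathbb W}\Phi$ equals 1 if $\mathrm{val}=1$, and is at most $s_0$ if $\mathrm{val}\le s_0$.

Use plant (5) with one input per left vertex, and write $\bar u_k$ for the average entry of $u_k$. Impose
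$$\zeta_k+(1-\mu)[w_{k-1}]_{v,a}+[u_k]_v-\bar u_k\le1\qquad\text{for all }v,a. \tag{6}$$
For $\zeta=0$ and $u=0$, the left side is at most $1-\mu$, so the margin condition holds. A safe pair can be followed by another safe pair and then by $u=0$. This gives $T=3$.

Maximizing (6) over $a$ and averaging over $v$ yields
$$\zeta_k\le1-(1-\mu)\Phi(w_{k-1}).$$
This condition is also sufficient, by taking $[u_k]_v=-(1-\mu)\max_a[w_{k-1}]_{v,a}$.

Let $x=(1-s_0)\hat x$. If $\mathrm{val}\le s_0$, then $x\in C^\infty$, so the test must accept $\vartheta x$. If $\mathrm{val}=1$, pulses larger than $\mu$ are infeasible, so it must reject $\vartheta x$. ∎

### B. Exponential-Time Completeness

For small margins, the lower bound needs no unproved hypothesis.

**Theorem 2 (Cost of Approximation).** Fix $\eta\in(0,1)$. Consider instances satisfying Assumptions 1 and 2, with $\mu$ part of the input.

(a) Distinguishing $x\in C^\infty$ from $\mu^{1-\eta}x\notin C^\infty$ is EXPTIME-hard, even if $K=0$, $T=4$ and $\mathbb W$ is a cube. Hence no sound polynomial-time test attains the fraction $\mu^{1-\eta}$. For every fixed rational $\vartheta\in(0,1)$, distinguishing $x\in C^\infty$ from $\vartheta x\notin C^\infty$ is EXPTIME-complete.

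(b) There is a polynomial-time constructible sequence of such instances, with states $x^\circ\in\mu^{1-\eta}C^\infty$, that has the following property. If controllers admissible from $x^\circ$ can be implemented by Boolean circuits of polynomial size, then EXPTIME ⊆ P/poly.

Part (b) places no restriction on the offline design. It covers, for example, every controller that solves a convex quadratic program of polynomial bit length online.

Convexity lets the controller average any discrete choices assigned to it. We therefore assign all discrete choices to the disturbance, and let the controller quote probabilities.

We use a theorem of Goldwasser, Kalai and Rothblum [18]: every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier uses logarithmic space and polynomial time.

**Lemma 2 (Verification Game).** For each language in EXPTIME and each word length, one can construct, in time polynomial in that length, a game of the following form.

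- Positions are *records* $\beta\in\{0,1\}^N$, with a coin bit $\mathrm{coin}(\beta)$ and an acceptance bit $\mathrm{acc}(\beta)$. The initial record is the input word followed by a fixed pattern.
- A formula $\varphi(\beta,\beta')$ in conjunctive normal form, with $L\ge1$ clauses, defines the successors $\beta'$ of $\beta$.
- In each step a fair coin $c$ is tossed, and a prover chooses a successor with coin bit $c$. The prover wins on reaching an accepting record, and loses if there is no successor.

For words in the language, the prover can force a win within $2^N$ steps, whatever the coins. For other words, the winning probability is at most $1/2$.

*Proof.* Pad the words to exponential length and apply [18]. The verifier then uses polynomial space and exponential time in the original length, and the padding need not be stored. Arrange that each step tosses one coin, reads one prover bit, or does neither.

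A record holds the word, the configuration, the last coin and prover bit, and the gate values of a circuit computing one step. The usual clauses for these gates give $\varphi$. Enlarge $N$ so that $2^N$ bounds the running time. ∎

*Proof (Theorem 2).* Apply Lemma 2 to an EXPTIME-complete language. Put
$$\Theta=(L+1)2^N+1,\qquad\tau=(N+1)\mu,\qquad s^\circ=(\Theta+2)\tau.$$
Choose $\mu$ as a negative power of two, of polynomial bit length, such that $s^\circ\le\mu^{1-\eta}/4$.

Use plant (5) with $\mathbb W=[-1,1]^N$, and write $\beta_k=(\mathbf1+w_{k-1})/2$. The input consists of $d_{k,0}$, $d_{k,1}$ and one entry $r_{k,\ell}$ per clause. Put $D_k=(d_{k,0}+d_{k,1})/2$.

Let $\iota(\beta)$ be the $\ell_1$ distance from $\beta$ to the initial record. The function $\iota$, all literals, and $|\mathrm{coin}(\beta)-c|$ are affine on $[0,1]^N$, and we extend them affinely. For $c\in\{0,1\}$, impose
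$$
\begin{aligned}
r_{k,\ell}&\le1-\lambda(\beta_{k-1},\beta_k)+\tau\quad\text{for each literal }\lambda\text{ of clause }\ell, &&\text{(7a)}\\
d_{k,c}&\le1-\mathrm{acc}(\beta_k)+\tau, &&\text{(7b)}\\
d_{k-1,c}&\le D_k+|\mathrm{coin}(\beta_k)-c|+\textstyle\sum_\ell r_{k,\ell}+\tau, &&\text{(7c)}\\
\zeta_k&\le D_k+\iota(\beta_k)+\tau. &&\text{(7d)}
\end{aligned}
$$

*Assumption 2.* Written as an inequality in $(x,u)$, each row of (7) has a constant term in $(0,N+1]$. It has slack at least $\tau$ on $\mathbb X_\infty\times\{0\}$. This gives the margin $\mu$.

After two safe disturbance-free steps, the pulse entries are zero and all stored bits equal $1/2$. The input $d=0$, $r_\ell=1/2$, followed by $u=0$, is then admissible and reaches the origin. Hence $T=4$.

*Words outside the language.* Let $U(\beta)$ be one minus the prover's optimal winning probability from $\beta$. If $\beta$ accepts, put $U_c(\beta)=0$. Otherwise let $U_c(\beta)$ be the minimum of $U$ over the successors with coin $c$, or 1 if there are none. Then $U=(U_0+U_1)/2$.

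By Lemma 1, it suffices to consider vertex disturbances. Start at $\hat x/4$ with $u_0=0$, and use $d_{k,c}=U_c(\beta_k)$ for $k\ge1$. Take $r_1=0$. For $k\ge2$, let $r_{k,\ell}$ be the indicator that clause $\ell$ is violated.

Then (7a) and (7b) hold. At $k\le1$, the left side of (7c) is zero. For $k\ge2$, if the coin differs from $c$ or a clause is violated, its right side is at least one. Otherwise $U_c(\beta_{k-1})\le U(\beta_k)=D_k$.

Finally, (7d) holds whenever $U\ge1/4$ at the initial record, as is the case here. Thus $\hat x/4\in C^\infty$.

*Words in the language.* Suppose that the prover can force a win from the record $\beta_k$ after the coin $c$. We claim that every admissible controller has
$$d_{k,c}\le\Theta\tau. \tag{8}$$
Let the disturbance supply the prover's next record. By (7a) and (7c),
$$d_{k,c}\le D_{k+1}+(L+1)\tau.$$
Choose the next coin $c'$ with $d_{k+1,c'}\ge D_{k+1}$, and repeat. Within $2^N$ steps the record accepts, and then $D\le\tau$ by (7b). Summing the inequalities proves (8).

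Now let $\beta_1$ be the initial record. Inequality (8) holds for both coins, so (7d) gives $\zeta_1\le(\Theta+1)\tau<s^\circ$. Hence $\mu^{1-\eta}\hat x/4\notin C^\infty$.

This proves hardness, and P ≠ EXPTIME by the time hierarchy theorem. For fixed $\vartheta$, also require $\mu^{1-\eta}\le\vartheta$. Membership in EXPTIME follows from Proposition 2, by testing whether $\vartheta x$ lies in the computed polytope.

*Part (b).* Use a game whose first coin selects between the games for the language and for its complement. Let $\iota$ measure only the distance to the fixed pattern, so that the disturbance chooses the word. The instance now depends only on the word length.

Every initial record has $U\ge1/4$, so $\hat x/4\in C^\infty$ as before. Therefore $x^\circ=s^\circ\hat x$ lies in $\mu^{1-\eta}C^\infty$.

Take any controller admissible from $x^\circ$, and let $\beta_1$ be the initial record of a word. By (7d), $D_1>\Theta\tau$. By (8), $d_{1,c}\le\Theta\tau$ for the coin $c$ that selects the true statement. Comparing $d_{1,0}$ with $d_{1,1}$ therefore decides the language. ∎

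### C. Undecidability

**Theorem 3 (Undecidability).**

(a) There is a fixed instance with three states, three inputs and a scalar disturbance, satisfying Assumptions 1 and 2 with $A=0$, $B=I$, $K=0$ and $T=2$, for which membership of a rational state in $C^\infty$ is undecidable.

(b) For instances with four states, three inputs and two disturbances that satisfy Assumption 1, it is undecidable whether $C^\infty$ is empty.

We first show that three states can represent a finite system of equations between convex functions. We then encode a counter machine in such a system.

Let $\mathcal K$ be the set of convex, nondecreasing, 2-Lipschitz functions on $[0,2]$. Extend $f\in\mathcal K$ to $y\ge0$ by
$$\bar f(y)=f(\min\{y,2\})+2(y-2)_+=\min_{y'\in[0,2]}\{f(y')+2(y-y')_+\}. \tag{9}$$
Consider $N$ equations on $[0,2]$, indexed by $i=0,\dots,N-1$:
$$f_i(y)=\psi_i\big(y,\phi_{i1}(y),\phi_{i2}(y)\big),\qquad\phi_{i\sigma}(y)=\bar f_{j(i,\sigma)}(\alpha_{i\sigma}y). \tag{10}$$
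The $\alpha_{i\sigma}$ are positive rationals. Each $\psi_i$ is a maximum of finitely many rational affine functions. In each of these, the coefficients of the last two arguments are nonnegative and sum to at most $\delta=1/(9N^2)$.

**Lemma 3 (Realization with Three States).** Let $(f_i)\in\mathcal K^N$ solve (10). There are an instance with the structure stated in Theorem 3(a) and a rational affine map $x(y,a)$ such that
$$x(y,a)\in C^\infty\iff a\ge\phi_{01}(y),\qquad y\in[0,2],\ |a|\le1.$$

*Proof.* **Step 1: Packing the equations into two functions.** Put $I=[0,3N]$ and $I_i=[3i,3i+2]$. For a large integer $M$, define the affine functions
$$\ell_i(t)=M\big(t^2-(t-3i-1)^2\big).$$
They satisfy
$$3M\le\ell_i(t)-\ell_k(t)\le9N^2M\qquad(t\in I_i,\ k\ne i). \tag{11}$$
For $u=(t',b_1',b_2')$ and $j=j(i,\sigma)$, define
$$
\begin{aligned}
c_{i\sigma}(t,u)={}&\ell_i(t)+\psi_j\big(t'-3j,\ b_1'-\ell_j(t'),\ b_2'-\ell_j(t')\big)\\
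&+2\big(\alpha_{i\sigma}(t-3i)-(t'-3j)\big)_++4\operatorname{dist}(t',I_j).
\end{aligned}
$$
The function $c_\sigma=\max_ic_{i\sigma}$ is convex and piecewise affine. In $b'$, it is nondecreasing and $\delta$-Lipschitz for the maximum norm. Hence
$$(\mathcal TF)_\sigma(t)=\min_{t'\in I}c_\sigma\big(t,(t',F_1(t'),F_2(t'))\big)$$
is a contraction on pairs of continuous convex functions on $I$.

Let $\mathcal F$ be the closed set of such pairs that satisfy
$$F_\sigma(t)=\ell_i(t)+\phi_{i\sigma}(t-3i)\qquad\text{for all }i,\ \sigma,\ t\in I_i. \tag{12}$$
For large $M$, it contains the pair $\max_i\{\ell_i(t)+\phi_{i\sigma}((t-3i)_+)\}$ by (11). We show that $\mathcal T$ maps $\mathcal F$ into itself.

Fix $F\in\mathcal F$ and $t\in I_i$, and substitute $b'=F(t')$ in $c_{i\sigma}$. The $\psi_j$ term is convex in $t'$ and equals $f_j(t'-3j)$ on $I_j$. Moving away from $I_j$, it can therefore decrease at rate at most 2. The same holds for the positive-part term. The distance penalty thus ensures that the minimum is attained in $I_j$. By (9), this minimum equals $\ell_i(t)+\phi_{i\sigma}(t-3i)$.

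At this minimizer, (11) gives, for $k\ne i$,
$$c_{k\sigma}\le\ell_i(t)-3M+9N^2\delta M+O(1)=\ell_i(t)-2M+O(1),$$
where $O(1)$ is bounded independently of $M$, $F$ and $t$. For large $M$, these terms are inactive. So $\mathcal TF\in\mathcal F$, and the fixed point $F$ of $\mathcal T$ satisfies (12).

**Step 2: The control system.** Choose an integer $R$ that bounds $|F_\sigma|$ on $I$ and $|\ell_0|+1$ on $I_0$. Take it large enough that $u^\circ=(1,R/2,R/2)$ satisfies $c_\sigma(1,u^\circ)<R/2$, which is possible since $\delta<1$. Let $\mathbb U=I\times[-R,R]^2$, and choose an integer $\omega\ge R+\max_\sigma\max_{I\times\mathbb U}|c_\sigma|$.

With state $x=(t,b_1,b_2)$, take the plant
$$x^+=u+\omega(0,-w,w),\qquad|w|\le1,$$
and define $\mathbb Y$ by
$$t\in I,\quad|b_\sigma|\le R+\omega,\quad u\in\mathbb U,\quad c_\sigma(t,u)\le b_\sigma+\omega\quad(\sigma=1,2).$$
For $z=(t,b_1,b_2)\in\mathbb U$, put $z^{(1)}=z+\omega(0,-1,1)$ and $z^{(2)}=z+\omega(0,1,-1)$. By the choice of $\omega$, every $u\in\mathbb U$ satisfies
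$$(z,u)\in\mathbb Y,\qquad\quad(z^{(\sigma)},u)\in\mathbb Y\iff c_\sigma(t,u)\le b_\sigma. \tag{13}$$
We claim that
$$z^{(\sigma)}\in C^\infty\iff b_\sigma\ge F_\sigma(t). \tag{14}$$

Let $\mathbb D=\{(t,b)\in\mathbb U\mid b\ge F(t)\}$. Let $\mathbb S$ be the set of states $x$ with $(x,u)\in\mathbb Y$ for some $u\in\mathbb D$. Both sets are convex. By (13) and $F=\mathcal TF$, we have $z^{(\sigma)}\in\mathbb S$ whenever $b_\sigma\ge F_\sigma(t)$. In particular, both extreme successors of any input in $\mathbb D$ lie in $\mathbb S$. So $\mathbb S$ is RCI, which proves one implication.

For the converse, let $\gamma$ be the supremum of $(F_\sigma(t)-b_\sigma)_+$ over all $\sigma$ and $z\in\mathbb U$ with $z^{(\sigma)}\in C^\infty$. At such a state, take a safe input $u=(t',b')$. Both $u^{(1)}$ and $u^{(2)}$ lie in $C^\infty$, so $b'\ge F(t')-\gamma\mathbf1$. Therefore
$$b_\sigma\ge c_\sigma(t,u)\ge F_\sigma(t)-\delta\gamma.$$
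It follows that $\gamma\le\delta\gamma$, so $\gamma=0$. This proves (14).

By (12), the map $x(y,a)=(y,\ell_0(y)+a,R)^{(1)}$ has the required property.

Finally, translate states and inputs by $-u^\circ$. This leaves the dynamics unchanged and puts the compact set $B_w\mathbb W\times\{0\}$ in the interior of $\mathbb Y$. Hence $K=0$ has a positive rational margin. The first statement in (13) gives $T=2$. ∎

Now fix a deterministic two-counter machine whose halting problem, with the initial counter values as input, is undecidable [19]. We may assume that it clears both counters before halting. Denote its initial control state by $q_0$.

**Lemma 4 (Counter Machine).** There are a system (10) with a solution in $\mathcal K^N$, primes $\pi_1,\pi_2$ and a rational $\kappa\in(0,1)$ with the following property. The machine halts from the counter values $(a_1,a_2)$ if and only if
$$\phi_{01}(y)>\kappa y^2\qquad\text{at }y=\pi_1^{-a_1}\pi_2^{-a_2}.$$

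*Proof.* We use three auxiliary equations and one equation for each control state and each transition. This fixes $N$ and $\delta$. Choose primes $3N\le\pi_1<\pi_2$, and put
$$\theta=\frac{\delta}{2\pi_2^2},\qquad\kappa=\frac{\theta^2}{1-\theta^2}.$$
Then $\theta\pi_2\le1/2$, $64\kappa\le1$ and $16\kappa\pi_2^2\le1$.

Let $\Gamma=\{\pi_1^{-a_1}\pi_2^{-a_2}\mid a_1,a_2\in\mathbb N_{\ge0}\}$, and let $\Gamma_\nu$ be its subset with $a_\nu=0$. A transition $e=(q,q',\alpha,S)$ moves from $(q,y)$ to $(q',\alpha y)$, and is enabled if $\alpha y\in S$. The operations on counter $\nu$ are:

- increment, with $(\alpha,S)=(1/\pi_\nu,\Gamma)$;
- decrement, with $(\alpha,S)=(\pi_\nu,\Gamma)$;
- zero test, with $(\alpha,S)=(1,\Gamma_\nu)$.

Each nonhalting state has at most two transitions, exactly one of which is enabled at any $y\in\Gamma$.

For $S\in\{\Gamma,\Gamma_1,\Gamma_2\}$, define
$$g_S(y)=\sup_{s\in S}(2sy-s^2)=y^2-\operatorname{dist}(y,S)^2.$$
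The restrictions to $[0,2]$ lie in $\mathcal K$. Since $g_S(y)=2y-1$ for $y\ge1$, we have $\bar g_S=g_S$. Moreover,
$$g_\Gamma(y)=\max\{2y-1,\ \pi_1^{-2}g_\Gamma(\pi_1y),\ \pi_2^{-2}g_\Gamma(\pi_2y)\},$$
$$g_{\Gamma_\nu}(y)=\max\{2y-1,\ \pi_{3-\nu}^{-2}g_{\Gamma_\nu}(\pi_{3-\nu}y)\}.$$
These are the auxiliary equations. The others are
$$
\begin{aligned}
f_e(y)&=\theta\alpha^{-2}\big(\bar f_{q'}(\alpha y)+g_S(\alpha y)\big),\\
f_q(y)&=\theta\max_{e\text{ leaving }q}f_e(y),\\
f_{\rm halt}(y)&=\kappa(2y-3/4).
\end{aligned}
$$
All have the form (10). Their right sides define a contraction of $\mathcal K^N$ into itself, so there is a unique solution. Give the halting equation the index 0, and choose its unused argument as $\phi_{01}=\bar f_{q_0}$.

Put $\Delta_q(y)=\bar f_q(y)-\kappa y^2$. Since $\theta^2(\kappa+1)=\kappa$, on $[0,2]$ we have
$$\Delta_q(y)=\max_{e\text{ leaving }q}\theta^2\alpha^{-2}\big[\Delta_{q'}(\alpha y)-\operatorname{dist}(\alpha y,S)^2\big], \tag{15}$$
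and $\Delta_{\rm halt}(y)=\kappa\big(1/4-(y-1)^2\big)$.

We first show that
$$\Delta_q(y)\le4\kappa y^4\qquad\text{on }[0,2]. \tag{16}$$
This holds for the halting state, because $\Delta_{\rm halt}$ is at most $\kappa/4$ and is positive only if $y>1/2$. For the other states, iterate (15) starting from $f_q=0$, which satisfies (16). Write $z=\alpha y$.

- If $z\le2$, the corresponding term is at most $4\kappa\theta^2\alpha^2y^4\le4\kappa y^4$.
- If $z>2$, the term is nonpositive, because
$$\Delta_{q'}(z)\le64\kappa+2(z-2)\le(z-1)^2=\operatorname{dist}(z,S)^2.$$

Thus (16) is preserved and holds in the limit.

Next, a transition that is disabled at $y\in\Gamma$ contributes a nonpositive term to (15). The case $z>2$ was just treated, so let $z\le2$. Increments are always enabled, so $\alpha$ is an integer. For $s\in S$, the number
$$\frac{|z-s|}{ys}=\left|\frac\alpha s-\frac1y\right|$$
is then a positive integer. Treating $s\ge z/2$ and $s<z/2$ separately gives $|z-s|\ge yz/2\ge z^2/(2\pi_2)$. Consequently,
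$$\operatorname{dist}(z,S)^2\ge\frac{z^4}{4\pi_2^2}\ge4\kappa z^4\ge\Delta_{q'}(z).$$

Along the actual run of the machine, (15) therefore yields
$$(\Delta_q(y))_+=\theta^2\alpha^{-2}\,(\Delta_{q'}(\alpha y))_+,$$
with a factor in $(0,1/4]$. If the run halts, it ends at $\Delta_{\rm halt}(1)=\kappa/4$, so the initial value is positive. If it does not halt, (16) bounds the initial positive part by $4\kappa\cdot4^{-k}$ for every $k$, so that part is zero. ∎

*Proof (Theorem 3).* By Lemmas 3 and 4, the rational state $x(y,\kappa y^2)$ lies in $C^\infty$ exactly when the machine does not halt. This proves (a).

For (b), use the untranslated coordinates of Lemma 3, and let $\mathbb X$ be the state box. Put $u_*=(y,\ell_0(y)+\kappa y^2,R)$. Then $u_*\in\mathbb D$ exactly when the machine does not halt.

Add a state $r$ with $r^+=w'\in[-1,1]$, where $w'$ is independent of $w$. As the constraint set, take the convex hull of
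$$\{(x,-1,u)\mid(x,u)\in\mathbb Y\}\ \cup\ \{(x,1,u_*)\mid x\in\mathbb X\}.$$
If $u_*\in\mathbb D$, convexity of $\mathbb D$ shows that $\mathbb S\times[-1,1]$ is RCI.

Conversely, suppose that some controller is admissible from some state. The disturbance $w'=1$ forces the input $u_*$. Taking $w'=-1$ from then on restores the original constraints. Hence $u_*^{(1)},u_*^{(2)}$ lie in the original set $C^\infty$, and (14) gives $u_*\in\mathbb D$. ∎

**Remark 1.** For the instance in (a), recursion (4) never terminates. The undecidability is confined to the boundary of $C^\infty$. Exterior points are excluded by some $C^i$, and interior points are certified by Proposition 2 for some $\vartheta$.

### D. Discussion: Chance Constraints and the Scheme of [1]

Mixed constraints are not essential for Theorems 1, 2 and 3(a). Enlarge the state to $(x_k,x_{k-1},u_{k-1})$, and impose each row of $\mathbb Y$ on the stored pair as a chance constraint with an arbitrary level $\varepsilon_j\in(0,1)$. The newest disturbance does not enter this pair, so these constraints are equivalent to (3). Together with the input box, they have the form (2). The undecidable instance then has nine states.

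The enlarged plants also meet the design conditions of [1]. In the absence of disturbances, they only store and discard inputs and initial data. For $Q=I$ and $R=I$, the gain $K=0$ is therefore LQ-optimal. The positive margin puts a neighborhood of $\mathbb X_\infty$ inside the maximal terminal set. The initial values of the added coordinates affect no constraint, and we confine them to a box containing $\mathbb Y$ to obtain compactness.

Finally, fix a prediction horizon of at least five and probability levels in $(0,1)$ for the tightening in [1, Section III-A]. Choose a zero-mean disturbance law with support $\mathbb W$ and a sufficiently large atom at the origin. All quantile tightenings then vanish. By Assumption 2, every safe pair extends to a feasible nominal plan. The maximal set $C^\infty_{T,x}$ used for the first-step constraint in [1] consequently equals $C^\infty$, apart from the added coordinates. The lower bounds thus apply to that set itself.

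These are worst-case statements, and they are consistent with the fast termination of (4) on many small examples. They do not cover schemes that tolerate a positive probability of losing feasibility, or that condition the chance constraints only on the initial state.

## V. Conclusions and Future Work

The least restrictive first-step constraint cannot be computed in general, even for a linear system with three states whose LQ-optimal controller is strictly feasible in steady state. Given such a margin, approximating the maximal region within any fixed factor is EXPTIME-complete when the dimension is part of the input. Constraint tightening with a sufficient horizon secures the fraction $\mu$. For fixed $\mu$, this is the best constant that a polynomial-time design can guarantee unless P = NP.

Three questions remain. With one state, the endpoints of $C^\infty$ solve a linear program, but decidability with two states is not settled here. All our reductions use the disturbance, so they do not decide the disturbance-free case. For fixed margins, a gap remains between the hardness in Theorem 1 and the exponential upper bound.
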